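\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Elementary proof of the lower bound $2^n-1$ on the cost of exactly
simulating $n$ qubits with one-way classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Montina showed that an exact one-way classical simulation, with shared
randomness, of the transmission of $n$ qubits and a rank-$1$ projective
measurement needs at least $2^n-1$ bits, provided that the complex double
cap conjecture holds. The real and complex conjectures were settled only
recently. We give a short, self-contained proof of the bound for all
measurable protocols, including a proof of the cap inequality itself. Its
core is the second-derivative test, applied to one explicit function of a
positive matrix. It needs no harmonic analysis and no optimization over
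sets.
\end{abstract}
\maketitle

A pure quantum state is specified by continuous parameters, but a
measurement reveals little about them. A classical protocol that only has
to reproduce the statistics of the outcomes can therefore be much cheaper
than a description of the state. If the parties share randomness, two bits
replace a qubit followed by a projective measurement~\cite{toner}. For $n$
qubits the cost is at least exponential, as follows from the work of
Brassard, Cleve and Tapp~\cite{brassard}. Montina~\cite{montina} obtained
the bound $2^n-1$ from rank-$1$ measurements alone. He observed that
orthogonal states cannot share a message, so that the cost is controlled by
the largest volume of a set of unit vectors without orthogonal pairs. All
the difficulty lies in this volume. He assumed its value, in a complex
version of the double cap conjecture~\cite{wits,kalai}.

The real conjecture was proved in 2026 by Ibiapina
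{\it et al.}~\cite{ibiapina}. They construct optimal pairs of sets by
compactness of the Funk transform and show that the optimal profile is
concave. They then exclude isotropic optimizers by an analyticity argument,
and integrate a differential inequality that holds almost everywhere. As
reported by Glazyrin~\cite{glazyrin}, the complex case was established by
Nowicki and Eve~\cite{nowicki}. Together with these results, Montina's
reduction becomes unconditional. By another route, based on the spectral
theory of the Laplacian on $\mathbb{CP}^3$, de Gois, Santos and
Vieira~\cite{gois} showed that no finite set of messages suffices for
$n\ge2$ (see also Ref.~\cite{toward}). That statement does not by itself
bound the cost of protocols with messages of variable length, which can be
finite on average~\cite{castellano}. The volume argument covers these
protocols too.

Here we prove Montina's bound without assuming or citing any cap theorem.
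The novelty is in the proof, not in the statement. Three of its ingredients
have real counterparts in Ref.~\cite{ibiapina}, the closest earlier work
that we have read: deformation by a matrix and its inverse adjoint, an
identity that turns second variations into a first variation, and the fact
that caps maximize a second moment. The simplification is that we never
look for an optimal set. We keep the given set, maximize one explicit
function of a matrix, and use the absence of orthogonal pairs only to
control that function at infinity. This removes the Funk transform, the
profile and its integration. A small increase of an exponent replaces the
analysis of isotropic sets; it is the usual device for making the weak
maximum principle strict~\cite{gt}. We do not treat the equality cases. We
know Refs.~\cite{nowicki} only through Ref.~\cite{glazyrin} and have not
examined the separate Lean proof announced in Ref.~\cite{ibiapina}, so we
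make no comparison with those arguments.

We begin with the geometry. Let $N\ge2$ and $m=N-1$, and let $\mu$ be the
uniform probability measure on the unit sphere $S$ of $\mathbb{C}^N$.

{\bf Proposition} (complex double cap inequality).
{\it If a measurable set $M\subset S$ contains no two orthogonal vectors,
then $\mu(M)\le 2^{-m}$.}

Under $\mu$, the vector $(|z_1|^2,\dots,|z_N|^2)$ is uniform on the
simplex. Hence the caps have volume
\be\label{cap}
\mu\{z:\,1-|z_1|^2<r\}=r^m,\qquad 0\le r\le1,
\ee
and the cap with $r=1/2$ attains the bound.

By inner regularity, we may assume that $M$ is compact, and also that
$\mu(M)>0$. Let $\cal P$ be the set of positive definite $N\times N$
matrices of determinant $1$. For $Q\in\cal P$ and a parameter $s\ge N$,
define
\begin{gather}
a(Q)=\int_M\langle x|Q|x\rangle^{-s}\,d\mu(x),\qquad \alpha=a^{1/m},
\nonumber\\
F(Q)=\alpha(Q)+\alpha(Q^{-1}).
\end{gather}
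These functions are positive and smooth in $(s,Q)$. We write $G$ for the
function $F$ at $s=N$. At the identity, $F(I)=G(I)=2\mu(M)^{1/m}$ for every
$s$, so the goal is $G(I)\le1$. The idea is that $G$ is at most $1$ at
infinity (Lemma~1) and obeys a maximum principle wherever it exceeds $1$
(a consequence of Lemma~2).

At $s=N$, the function $a$ is a volume. Put $[v]=v/|v|$, and for a Borel
set $E\subset S$ put $E_Q=\{[Q^{1/2}x]:x\in E\}$. Then
\be\label{jac}
\int_E\langle x|Q|x\rangle^{-N}d\mu(x)=\mu(E_Q).
\ee
Indeed, $Q^{1/2}$ preserves volume in $\mathbb{R}^{2N}$ and maps
$\{rx:x\in E,\ 0\le r\le\langle x|Q|x\rangle^{-1/2}\}$ onto
$\{rz:z\in E_Q,\ 0\le r\le1\}$. Computing both volumes in polar coordinates
gives Eq.~(\ref{jac}). In particular, $\alpha\le1$ when $s=N$.

{\bf Lemma 1.} {\it For every $c>1$, the set
$K=\{Q\in{\cal P}:G(Q)\ge c\}$ is compact.}

{\bf Proof.} Let $s=N$. The set $K$ is closed. Suppose that $Q_i\in K$ and
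$\|Q_i\|\to\infty$. Along a subsequence, the matrices
$Q_i^{\pm1/2}/\|Q_i^{\pm1/2}\|$ converge to nonzero Hermitian matrices
$T_\pm$. Since $\|Q_i^{-1/2}\|\ge1$, we have $T_+T_-=0$. The ranges of
$T_+$ and $T_-$ are thus orthogonal, so $M$ misses one of them. Replacing
$Q_i$ by $Q_i^{-1}$ if necessary, assume that it misses the range of $T_-$.

For almost every $z\in S$ we have $T_-z\ne0$, and then
$[Q_i^{-1/2}z]\to[T_-z]\notin M$. As $M$ is closed, $z\notin M_{Q_i}$ for
all large $i$. Dominated convergence gives $a(Q_i)=\mu(M_{Q_i})\to0$. Hence
$\limsup G(Q_i)\le1<c$, a contradiction. $\square$

To differentiate, take an orthonormal basis $|1\rangle,\dots,|N\rangle$.
Set
\be
H_0=2\big(|1\rangle\langle1|-I/N\big),
\ee
and let $H_1,\dots,H_{2m}$ be the Pauli matrices
\be
|1\rangle\langle l|+|l\rangle\langle1|,\quad
i|l\rangle\langle1|-i|1\rangle\langle l|\qquad(2\le l\le N).
\ee
All the $H_j$ are traceless, so the curves
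\be
Q_j(t)=Q^{1/2}e^{-tH_j}Q^{1/2}
\ee
stay in $\cal P$. For a function $f$ on $\cal P$, let $f_j'(Q)$ and
$f_j''(Q)$ be the first two derivatives of $f(Q_j(t))$ at $t=0$. Sums over
$j$ run from $0$ to $2m$.

{\bf Lemma 2.} {\it At every $Q\in\cal P$ and for every orthonormal basis,}
\begin{align}
\alpha_0'&\le2\alpha(1-\alpha)&&\text{if }s=N,\label{first}\\
\sum_j\alpha_j''&>(m-1)\Big(\alpha_0'-\sum_j\frac{(\alpha_j')^2}{\alpha}\Big)
&&\text{if }s>N.\label{second}
\end{align}

{\bf Proof.} Put $z=[Q^{1/2}x]$, $\langle H\rangle=\langle z|H|z\rangle$,
$p=|\langle1|z\rangle|^2$ and $d\nu=\langle x|Q|x\rangle^{-s}d\mu(x)$. Then
$a(Q_j(t))=\int_M\langle e^{-tH_j}\rangle^{-s}d\nu$, so
\begin{align}
a_j'&=s\int_M\langle H_j\rangle\,d\nu,\label{d1}\\
a_j''&=s\int_M\big((s+1)\langle H_j\rangle^2-\langle H_j^2\rangle\big)d\nu.
\label{d2}
\end{align}
From $a=\alpha^m$ we also have
\be\label{chain}
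\alpha_j'=\frac{\alpha a_j'}{ma},\qquad
\alpha_j''=\frac{\alpha a_j''}{ma}-(m-1)\frac{(\alpha_j')^2}{\alpha}.
\ee

Let $s=N$. By Eqs.~(\ref{jac}) and (\ref{d1}), $a_0'$ is the integral of
$2(Np-1)\,d\mu(z)$ over $M_Q$, a set of volume $\alpha^m$. Among sets of
this volume, the integral is largest on the one where $p$ is largest,
namely the cap $1-p<\alpha$. By Eq.~(\ref{cap}),
\[
a_0'\le2\int_0^\alpha(m-Nr)\,mr^{m-1}dr=2ma(1-\alpha).
\]
This is inequality~(\ref{first}).

Let $s>N$, and put $w=\langle H_0^2\rangle=4(1-2/N)p+4/N^2>0$. For each
$l$, the squared expectations of the two Pauli matrices add up to
$4p|\langle l|z\rangle|^2$, and both matrices square to
$|1\rangle\langle1|+|l\rangle\langle l|$. Therefore
\begin{align*}
\sum_j\langle H_j\rangle^2&=4(p-1/N)^2+4p(1-p)=w,\\
\sum_j\langle H_j^2\rangle&=w+2(N-2)p+2.
\end{align*}
The integrands in Eq.~(\ref{d2}) thus add up to
\[
sw-2(N-2)p-2=(s-N)w+(N-2)\langle H_0\rangle.
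\]
Hence $\sum_ja_j''>(m-1)a_0'$, and Eq.~(\ref{chain}) gives
inequality~(\ref{second}). $\square$

{\bf Proof of the Proposition.} Suppose that $G(I)>c>1$, and let $K$ be as
in Lemma~1. For $s=N$, inequality~(\ref{first}) gives
\be\label{slack}
\frac{\alpha_0'(Q)}{\alpha(Q)}+\frac{\alpha_0'(Q^{-1})}{\alpha(Q^{-1})}<2
\ee
for all $Q\in K$ and all bases, because the left side is at most
$4-2G(Q)\le4-2c$. Both $K$ and the set of orthonormal bases are compact. We
can therefore fix $s>N$ so close to $N$ that, throughout $K$,
inequality~(\ref{slack}) still holds for all bases and $|F-G|<G(I)-c$.

Let $Q$ maximize $F$ on $K$. Then $F(Q)\ge F(I)=G(I)$, so $G(Q)>c$. Thus
$Q$ is interior to $K$, and it is a local maximum of $F$ on $\cal P$. Since
$Q_j(t)^{-1}=Q^{-1/2}e^{tH_j}Q^{-1/2}$, in any basis we have
\begin{align}
F_j'(Q)&=\alpha_j'(Q)-\alpha_j'(Q^{-1})=0,\label{crit}\\
F_j''(Q)&=\alpha_j''(Q)+\alpha_j''(Q^{-1})\le0.\label{max}
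\end{align}

Choose an eigenbasis of $\int_M|z\rangle\langle z|\,d\nu$, with $z$ and
$\nu$ taken at $Q$, such that $|1\rangle$ has the largest eigenvalue. By
Eqs.~(\ref{d1}) and (\ref{chain}), $\alpha_j'(Q)=0$ for $j\ge1$. Also
$\lambda\equiv\alpha_0'(Q)\ge0$, because the largest eigenvalue is at least
the mean one. By Eq.~(\ref{crit}), the first derivatives at $Q^{-1}$ have
the same values. Adding inequality~(\ref{second}) at $Q$ and at $Q^{-1}$,
and then using inequality~(\ref{slack}), we get
\[
\sum_jF_j''(Q)>(m-1)\lambda
\Big(2-\frac{\lambda}{\alpha(Q)}-\frac{\lambda}{\alpha(Q^{-1})}\Big)\ge0.
\]
This contradicts Eq.~(\ref{max}). $\square$

We now turn to the communication problem of Ref.~\cite{montina}, with
$N=2^n$. Alice knows a state $\psi\in S$, and Bob is asked to measure the
projector onto $\phi\in S$. They share a random variable $X$, with an
arbitrary distribution independent of the inputs. Alice sends a message $k$
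with probability $\rho(k|X,\psi)$, and Bob reports the outcome $\phi$ with
probability $P(\phi|k,X)$. The message takes $R$ values and costs
$\log_2R$ bits; we also allow countably many values. As usual, the protocol
is measurable, meaning that $\rho$ and $P$ are jointly measurable in $X$
and the state. It is exact if
\be\label{born}
\mathbb{E}_X\sum_kP(\phi|k,X)\,\rho(k|X,\psi)=|\langle\phi|\psi\rangle|^2
\ee
for all $\psi$ and $\phi$.

What remains is Montina's counting argument. Equation~(\ref{born}) excludes
orthogonal pairs only up to events of probability zero, so we first note
that this is enough. A similar step is made with density points in
Refs.~\cite{decorte,ibiapina}.

{\bf Lemma 3.} {\it Let $x,y\in S$ be orthogonal and let $U$ be a
Haar-random unitary. If a Borel set $\Omega\subset S$ contains both $Ux$
and $Uy$ with probability zero, then $\mu(\Omega)\le2^{-m}$.}

{\bf Proof.} By invariance of the Haar measure, the hypothesis holds for
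every orthogonal pair. Condition $U$ to lie in a neighbourhood $W$ of the
identity, and put $f(v)=\Pr(Uv\in\Omega)$. Then $f(v)+f(v')\le1$ whenever
$v\perp v'$, so the Proposition applies to $M=\{f>1/2\}$. Moreover,
\[
\mu(\Omega\setminus M)\le2\int_\Omega(1-f)\,d\mu
=2\,\mathbb{E}_U\,\mu(\Omega\setminus U^{-1}\Omega).
\]
The right side tends to zero as $W$ shrinks, by continuity of rotations in
$L^1(\mu)$. $\square$

Besides $2^n-1$, the theorem of Ref.~\cite{montina} contains the bound
$-\log_2V_N$, where
\[
V_N=\frac{\int_0^{\pi/4}\sin^{N-2}\theta\,d\theta}
{\int_0^{\pi/2}\sin^{N-2}\theta\,d\theta}
\]
is the volume of the real double cap. We obtain both at once.

{\bf Theorem.} {\it Consider an exact measurable one-way protocol with
shared randomness that simulates the transmission of $n\ge1$ qubits followed
by a rank-$1$ projective measurement, and let $N=2^n$. For almost every
value of $X$, at least $2^{N-1}$ different messages are used. In
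particular,}
\be
\log_2R\ \ge\ 2^n-1\ \ge\ -\log_2V_N.
\ee

{\bf Proof.} Let $\Omega_k(X)$ be the set of $\psi$ for which both
$\rho(k|X,\psi)$ and $P(\psi|k,X)$ are positive. Fix $x\perp y$, put
$\psi=Ux$ and $\phi=Uy$ in Eq.~(\ref{born}), and average over $U$. The
result is zero and all terms are nonnegative. By Fubini's theorem, for
almost every $X$ all the sets $\Omega_k(X)$ satisfy the hypothesis of
Lemma~3.

Next put $\phi=\psi$ and average over $\psi$. This gives
\[
\mathbb{E}_X\sum_k\int\big(1-P(\psi|k,X)\big)\rho(k|X,\psi)\,d\mu(\psi)=0.
\]
So, for almost every $X$ and all $k$, the function $\rho(k|X,\cdot)$
vanishes almost everywhere outside $\Omega_k(X)$, and
\be\label{prob}
q_k(X)\equiv\int\rho(k|X,\psi)\,d\mu(\psi)\le\mu(\Omega_k(X))\le2^{1-N}.
\ee
The numbers $q_k(X)$ add up to $1$, so at least $2^{N-1}$ of them are
positive.

Finally, $\sin2\theta\le2\sin\theta$ shows that the denominator of $V_N$,
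which equals $2\int_0^{\pi/4}\sin^{N-2}2\theta\,d\theta$, is at most
$2^{N-1}$ times the numerator. Hence $-\log_2V_N\le N-1$. $\square$

As in Ref.~\cite{montina}, the bound holds separately for almost every
value of the shared variable, and not only on average over it.
Inequality~(\ref{prob}) also applies to messages of variable length. For a
uniformly random state and almost every $X$, the message has entropy at
least $2^n-1$. Any prefix-free binary encoding of it, even one that depends
on $X$, therefore has at least this mean length.

To summarize, the lower bound $2^n-1$ for exact measurable one-way
simulations follows from calculus and basic measure theory. The geometric
inequality behind it needs one limit of matrices, the volume of a cap and
one identity for Pauli matrices, combined through the second-derivative
test.

\end{document}
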